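\documentclass[12pt,oneside]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Sph}{\overline{\mathbb{C}}}
\newcommand{\bi}{\mathbf{i}}

\begin{document}

\title{Limit theorems for products of arbitrary free operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P_n$ be the row products of an infinitesimal triangular array of $*$-free operators affiliated with a tracial von Neumann algebra. We give necessary and sufficient conditions for the distribution of $|P_n-\lambda|$ to converge weakly for every complex $\lambda$. The factors need not be normal or bounded, and no moments are assumed. This extends the limit theorems of Bercovici and Wang for positive and for unitary factors. If the factors are log-integrable and the limit is not a scalar, the Brown measures of $P_n$ converge as well.
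\end{abstract}
\maketitle

\section{Introduction}

Let $\mathcal A$ be a von Neumann algebra with a faithful normal tracial state $\tau$. By an \emph{operator} we mean a closed, densely defined operator affiliated with such an algebra, and $\mu_y$ stands for the distribution of a normal operator $y$. An array of operators $\{x_{nk}:n\ge1,\ 1\le k\le k_n\}$, always assumed $*$-free within each row, is \emph{infinitesimal} if
\[
\lim_{n\to\infty}\max_{1\le k\le k_n}\mu_{|x_{nk}-1|}([\varepsilon,\infty))=0,\qquad\varepsilon>0 .
\]
Our subject is the limiting behavior of
\[
P_n=\alpha_nx_{n1}x_{n2}\cdots x_{nk_n},\qquad \alpha_n\in\CC\setminus\{0\}.
\]
Such a product is rarely normal, even if the factors are positive. We therefore describe an operator $x$ by its \emph{hermitized distribution} $\{\mu_{|x-\lambda|}\}_{\lambda\in\CC}$. This family determines $\mu_x$ when $x$ is normal, and it determines the Brown measure of $x$ whenever the latter is defined. We write $x\sim y$ if $x$ and $y$ have the same hermitized distribution. We say that $x_n$ \emph{converges} to $x$, and write $x_n\Rightarrow x$, if $\mu_{|x_n-\lambda|}\to\mu_{|x-\lambda|}$ weakly for every $\lambda$. The limit may belong to another algebra. Finally, $x$ is of \emph{Haar type} if $x\sim ux$, where $u$ is a Haar unitary $*$-free from $x$.

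For unitary factors and $|\alpha_n|=1$, the distribution of $P_n$ is a free multiplicative convolution on the circle $\TT$. For positive factors, the distribution of $|P_n|^2$ is a free multiplicative convolution on the half-line. Bercovici and Wang \cite{BW} characterized the weak convergence of these convolutions, after Bercovici and Pata \cite{BP} had treated identically distributed rows on the half-line. See also \cite{CG}, and \cite{BB} for the infinite divisibility of the limits. Later work established convergence of densities in these two settings \cite{AWZ,BHWZ} and rates in the multiplicative central limit theorem \cite{BGT}.

For the nonnormal product itself, the closest result known to us is due to Driver, Hall, Ho, Kemp, Nemish, Nikitopoulos and Parraud \cite{Lima}. They take $x_{nk}=1+(t/n)^{1/2}y_k$ with identically distributed $R$-diagonal $y_k$, and prove convergence of the Brown measures to that of free multiplicative Brownian motion. They also treat densities, a unitary initial factor and matrix models, which we do not.

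Here we solve the convergence problem for general infinitesimal arrays. Center the factors by
\begin{equation}\label{center}
b_{nk}=\frac{\tau\big[x_{nk}(1+|x_{nk}|^2)^{-1}\big]}{\tau\big[(1+|x_{nk}|^2)^{-1}\big]},\qquad x_{nk}^\circ=\frac{x_{nk}}{b_{nk}},\qquad\beta_n=\alpha_n\prod_{k=1}^{k_n}b_{nk},
\end{equation}
which makes sense for large $n$, and put
\begin{equation}\label{gn}
g_n(\lambda,\varepsilon)=\sum_{k=1}^{k_n}\left(\tau\left[\frac1{|x^\circ_{nk}-\lambda|^2+\varepsilon^2}\right]-\frac1{|1-\lambda|^2+\varepsilon^2}\right),\qquad\lambda\in\CC,\ \varepsilon>0.
\end{equation}
Our main result, Theorem \ref{main}, states that $P_n$ converges to an operator not of Haar type if and only if $g_n$ converges pointwise and $\beta_n$ converges to a nonzero number. Nonzero limits of Haar type occur exactly when $g_n(1,1)\to-\infty$ and $\mu_{|P_n|}$ has a weak limit other than $\delta_0$ (Theorem \ref{haar}). In particular, the limit does not depend on the order of the factors. We make no assertion about the full $*$-distribution of $P_n$.

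For normal factors the criterion becomes the convergence of a drift, a covariance and a finite measure on the Riemann sphere (Theorem \ref{normal}). On $\TT$ we recover Theorems 4.3 and 4.4 of \cite{BW}. On the half-line, the conditions of \cite[Theorem 3.3]{BW}, which govern $|P_n|$, turn out to give convergence of all the $|P_n-\lambda|$.

Brown measures are not continuous under $\Rightarrow$ in general. We prove that those of $P_n$ do converge whenever $P_n$ has a nonscalar limit and each $\tau(\log^+|x_{nk}|)$ is finite (Theorem \ref{brown}). No uniform integrability is required.

The proofs rest on a multiplication law for two scalar quantities, which together extend the $S$-transform on the half-line and the $\Sigma$-transform on the circle. A matrix-valued multiplication law for non-Hermitian random matrices was derived diagrammatically by Burda, Janik and Nowak \cite{BJN}. We start from hermitization and linearization, as in \cite{BSS}, and from the subordination theorem of Belinschi, Mai and Speicher \cite{BMS}. The additional step is to diagonalize the resulting matrix equations simultaneously. They then resemble Biane's subordination relations on the circle \cite{Bi}. From \cite{BW} we take the scheme of centering each factor and controlling its transform by a single positive quantity.

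Section 2 collects the analytic tools, and Section 3 proves the multiplication law. The general criteria are in Section 4. Normal factors are treated in Section 5, and Brown measures in Section 6.

\section{Preliminaries}

The operators affiliated with $\mathcal A$ form a complete topological $*$-algebra for convergence in measure, and convergence in measure implies $\Rightarrow$. We use the truncations $x^{(M)}=x\,1_{[0,M]}(|x|)$. If $x$ and $y$ are $*$-free, then $\mu_{|xy|^2}=\mu_{|x|^2}\boxtimes\mu_{|y|^2}$, and by \cite{Bel}
\begin{equation}\label{atom}
\mu_{|xy|}(\{0\})=\max\{\mu_{|x|}(\{0\}),\mu_{|y|}(\{0\})\}.
\end{equation}
In particular, a product of nonzero $*$-free operators is nonzero.

An operator is \emph{log-integrable} if $\tau(\log^+|x|)<\infty$. By \cite{HS}, these operators form an algebra, and for each of them $\lambda\mapsto\tau(\log|x-\lambda|)$ is subharmonic. Its Laplacian divided by $2\pi$ is a probability measure, the \emph{Brown measure} of $x$.

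Let $E:M_d(\mathcal A)\to M_d(\CC)$ apply $\tau$ to each entry. We need the following case of operator-valued subordination.

\begin{thm}[{\cite[Theorem 2.2]{BMS}}]\label{BMS}
Let $X_1,X_2\in M_d(\mathcal A)$ be bounded and selfadjoint, with entries in two free subalgebras of $\mathcal A$. For each $c\in M_d(\CC)$ with $\Im c>0$ there are $\omega_1,\omega_2\in M_d(\CC)$ with $\Im\omega_j\ge\Im c$ and
\[
E\big[(c-X_1-X_2)^{-1}\big]=E\big[(\omega_j-X_j)^{-1}\big]=(\omega_1+\omega_2-c)^{-1},\qquad j=1,2.
\]
\end{thm}

We identify points of $\RR^3=\CC\times\RR$ with matrices, and attach a selfadjoint matrix to each operator, by
\[
a=(\lambda,\varepsilon)=\begin{pmatrix}i\varepsilon&\lambda\\ \bar\lambda&i\varepsilon\end{pmatrix},\qquad \hat x=\begin{pmatrix}0&x\\x^*&0\end{pmatrix}.
\]
The matrix $a$ is $|a|$ times a unitary, where $|a|$ is the Euclidean length. Also $a^*=(\lambda,-\varepsilon)$, $a^{-1}=a^*/|a|^2$, and $\hat t=(t,0)$ for $t\in\CC$. Set $\HH=\CC\times(0,\infty)$ and $\bi=(0,1)=iI$. For $c\in M_2(\CC)$ with $\Im c>0$ define
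\[
R_x(c)=(c-\hat x)^{-1},\qquad G_x(c)=E[R_x(c)],\qquad h_x(c)=c-G_x(c)^{-1}.
\]
These functions are holomorphic, and $\|R_x(c)\|\le\|(\Im c)^{-1}\|$. For $a=(\lambda,\varepsilon)\in\HH$ and $y=\lambda-x$, traciality gives
\begin{equation}\label{G}
G_x(a)=\Big(\tau\big[y(|y|^2+\varepsilon^2)^{-1}\big],\,-\varepsilon\,\tau\big[(|y|^2+\varepsilon^2)^{-1}\big]\Big)\in\RR^3 .
\end{equation}
Thus $h_x(a)\in\RR^3$, and we write
\[
h_x(a)=\big(m_x(a),-\varepsilon s_x(a)\big).
\]
For $\alpha\in\CC\setminus\{0\}$ put $\alpha\cdot(\lambda,\varepsilon)=(\alpha\lambda,|\alpha|\varepsilon)$. Then
\begin{equation}\label{scale}
h_{\alpha x}(\alpha\cdot a)=\alpha\cdot h_x(a).
\end{equation}

If $x$ is bounded, the vector field $G_x^*$ on $\HH$ is the gradient of
\begin{equation}\label{L}
L_x(\lambda,\varepsilon)=\tfrac12\tau\log(|x-\lambda|^2+\varepsilon^2)-\tfrac12\tau\log(|x|^2+1).
\end{equation}
By truncation, $G_x^*$ is a gradient field for every $x$. We let $L_x$ be its potential with $L_x(\bi)=0$. Formula \eqref{L} persists for log-integrable $x$ by dominated convergence, since the singular value function of $x^{(M)}-\lambda$ is at most that of $x$ plus $|\lambda|$. We shall twice use the following observation.
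\begin{itemize}
\item[(G)] A continuous gradient field on $\HH$ which tends to $0$ as $\varepsilon\to\infty$, for each fixed $\lambda$, is determined by its last coordinate.
\end{itemize}
Indeed, a gradient field whose last coordinate vanishes does not depend on $\varepsilon$.

\begin{lem}\label{cont}
We have $x_n\Rightarrow x$ if and only if $G_{x_n}\to G_x$ locally uniformly on $\HH$. If the measures $\mu_{|x_n|}$ are tight on $[0,\infty)$, then a subsequence of $x_n$ converges to some operator.
\end{lem}

\begin{proof}
The last coordinate in \eqref{G} encodes the Stieltjes transform of $\mu_{|x-\lambda|^2}$ on the negative axis. Hence $x_n\Rightarrow x$ means that the last coordinate of $G_{x_n}$ converges pointwise to that of $G_x$. In that case (G) shows that every cluster point of the normal family $\{G_{x_n}\}$ equals $G_x$ on $\HH$.

Suppose now that $\rho_M=\sup_n\mu_{|x_n|}((M,\infty))\to0$. The sequence $(x_n^{(M)})_n$ defines an element $y_M$ of a tracial ultraproduct. For $M'>M$ the support of $y_{M'}-y_M$ has trace at most $\rho_M$, so $y_M$ converges in measure to an operator $x$. The resolvent identity gives $|G_{x_n}(a)-G_{x_n^{(M)}}(a)|\le2\rho_M/\varepsilon$. Thus $G_{x_n}\to G_x$ along the ultrafilter, and by normality along a subsequence.
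\end{proof}

The next lemma will replace the truncation estimates of \cite{BW}.

\begin{lem}\label{pick}
We have $s_x\ge0$. If $s_x(a)=0$ for some $a$, then $x$ is a scalar and $h_x\equiv\hat x$. For $a=(\lambda,\varepsilon)$ and $a'$ in $\HH$,
\begin{align}
|h_x(a)-h_x(a')|&\le\sqrt{s_x(a)s_x(a')}\,|a-a'|,\label{lip}\\
s_x(a)&\le\big(1+|a-a'|/\varepsilon\big)^2s_x(a').\label{harnack}
\end{align}
For every compact set $K\subset\{c\in M_2(\CC):\Im c>0\}$ there is a constant $C_K$, independent of $x$, such that $\|h_x(c)-h_x(\bi)\|\le C_Ks_x(\bi)$ on $K$.
\end{lem}

\begin{proof}
Drop the index $x$. Put $F=G^{-1}$, $\xi=RF-I$ and $\tilde\xi=FR-I$, so that $E\xi=E\tilde\xi=0$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the normalized trace. For $a\in\HH$, the last coordinate of $F(a)$ is $\varepsilon\|R(a)\|_2^2|F(a)|^2$ by \eqref{G}. Therefore
\[
s(a)=\|R(a)\|_2^2|F(a)|^2-1=\|\xi(a)\|_2^2=\|\tilde\xi(a)\|_2^2 .
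\]
Since $(c-\hat x)(I+\xi(c))=F(c)$, the first two assertions follow.

The resolvent identity gives $F(c)-F(a')=E[(I+\tilde\xi(a'))(c-a')(I+\xi(c))]$. Hence
\[
\|h(a')-h(c)\|_1=\big\|E[\tilde\xi(a')(c-a')\xi(c)]\big\|_1\le\sqrt{s(a')}\,\|c-a'\|\,\|\xi(c)\|_2 .
\]
Next let $d=\xi(c)-\xi(a')$. The operator $\hat xd$ is bounded, and
\[
(c-\hat x)d=F(c)-F(a')-(c-a')-(c-a')\xi(a').
\]
Multiply on the left by $d^*$ and take the imaginary part of the trace. The constant matrices contribute nothing because $Ed=0$. We obtain
\[
\|d\|_2\le\|(\Im c)^{-1}\|\,\|c-a'\|\sqrt{s(a')}.
\]
These two estimates give \eqref{lip} and \eqref{harnack} for $c=a$, and the last assertion for $a'=\bi$.
\end{proof}

\section{Free Multiplication in Spherical Coordinates}

Throughout, $p\in(0,1)$ and $q=1-p$. We denote the open unit disk by $\DD$ and the Riemann sphere by $\Sph$. The map
\[
\Pi_p(z)=\frac{\big(z,\ \sqrt{pq}\,(1-|z|^2)\big)}{q+p|z|^2},\qquad z\in\Sph,
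\]
parametrizes the sphere $|a|^2-(p-q)\varepsilon/\sqrt{pq}=1$. As $p$ varies, these are all the spheres through $\TT\times\{0\}$, and $(z,p)\mapsto\Pi_p(z)$ is a real analytic diffeomorphism of $\DD\times(0,1)$ onto $\HH$. Direct computation gives
\begin{equation}\label{dist}
|\Pi_p(z)|^2=\frac{p+q|z|^2}{q+p|z|^2},\qquad|\Pi_p(z)-\Pi_p(z')|^2=\frac{|z-z'|^2}{(q+p|z|^2)(q+p|z'|^2)}.
\end{equation}

Let $x\neq0$, $a=(\lambda,\varepsilon)\in\HH$ and $h_x(a)=(m,-\delta)$. By Lemma \ref{pick}, $\delta\ge0$ and $h_x(a)\ne0$. Exactly one sphere centered on the vertical axis passes through $a$ and $h_x(a)$. Accordingly there are unique $r>0$, $p\in(0,1)$, $z\in\DD$ and $\zeta\in\overline\DD$ with
\begin{equation}\label{coord}
a=r\,\Pi_p(z),\qquad h_x(a)=r\,\Pi_p(1/\bar\zeta)=r\,\frac{\big(\zeta,\ -\sqrt{pq}\,(1-|\zeta|^2)\big)}{p+q|\zeta|^2}.
\end{equation}
They are given by
\begin{gather*}
r^2=\frac{\delta|a|^2+\varepsilon|h_x(a)|^2}{\varepsilon+\delta},\qquad\frac{p-q}{\sqrt{pq}}=\frac{|a|^2-|h_x(a)|^2}{r(\varepsilon+\delta)},\\
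z=\frac{\sqrt q\,\lambda}{\sqrt q\,r+\sqrt p\,\varepsilon},\qquad\zeta=\frac{\sqrt p\,m}{\sqrt p\,r+\sqrt q\,\delta},
\end{gather*}
so they depend real analytically on $a$ and $h_x(a)$. We call $(r,p,z,\zeta)$ the \emph{coordinates} of the pair $(x,a)$, and we set $w=z\bar\zeta\in\DD$. From \eqref{dist},
\begin{equation}\label{Gw}
|a-h_x(a)|^2=\frac{r^2|1-w|^2}{(q+p|z|^2)(p+q|\zeta|^2)},\qquad |a|\,|G_x(a)|\le\frac1{|1-w|}.
\end{equation}
If $a=(0,\varepsilon)$, the last coordinate of $G_x(a)=(a-h_x(a))^{-1}$ is $-\sqrt{pq}/r$. In this case we have
\begin{equation}\label{axis}
z=0,\qquad\varepsilon=r\sqrt{p/q},\qquad p=\tau\big[\varepsilon^2(\varepsilon^2+|x|^2)^{-1}\big].
\end{equation}

Next let $x$ be unitary and $a=\Pi_p(z)$. By \eqref{dist}, the correspondence
\[
(z-t)^{-1}\longmapsto(a-\Pi_p(t))^{-1},\qquad t\in\Sph\setminus\{z\},
\]
multiplies all distances by $q+p|z|^2$. It is therefore an affine map of $\CC$ into $\RR^3$. Since $\Pi_p(t)=\hat t$ on $\TT$, integration against $\mu_x$ yields
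\begin{equation}\label{unitary}
r=1,\qquad\frac{\bar\zeta}{1-z\bar\zeta}=\int_\TT\frac{d\mu_x(t)}{t-z}.
\end{equation}
In the usual notation, \eqref{axis} says that $r^{-2}=S_{\mu_{|x|^2}}(-q)$. When $\tau(x)\ne0$ and $z$ is small, \eqref{unitary} says that $1/\zeta=\Sigma_{\mu_x}(\bar w)$. The following theorem thus extends the multiplicativity of both transforms.

\begin{thm}\label{mult}
Let $x_1,\dots,x_N$ be nonzero $*$-free operators, let $a\in\HH$, and let $(r,p,z,\zeta)$ be the coordinates of $(x_1\cdots x_N,a)$. There are points $a_k\in\HH$ such that $(x_k,a_k)$ has coordinates $(r_k,p,z_k,\zeta_k)$, where
\[
r=\prod_{k=1}^Nr_k,\qquad\zeta=\prod_{k=1}^N\zeta_k,\qquad z_k=z\prod_{j\ne k}\bar\zeta_j .
\]
In particular, all these pairs share the values of $p$ and $w$.
\end{thm}

\begin{proof}
By induction it suffices to treat $N=2$. In the first three steps $x_1$ and $x_2$ are bounded. For $\mu\in\CC$ and $\rho,\rho'\in\RR$ write
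\[
[\mu;\rho,\rho']=\begin{pmatrix}i\rho&\mu\\ \bar\mu&i\rho'\end{pmatrix}.
\]

\emph{Step 1: linearization.} Let $X_1=\hat x_1\oplus0$ and $X_2=0\oplus\hat x_2$ in $M_4(\mathcal A)$, and put
\[
c_\eta=\begin{pmatrix}i\varepsilon&0&0&\lambda\\0&i\eta&1&0\\0&1&i\eta&0\\ \bar\lambda&0&0&i\varepsilon\end{pmatrix},\qquad\Gamma_\eta=E\big[(c_\eta-X_1-X_2)^{-1}\big].
\]
Denote the diagonal $2\times2$ blocks of $\Gamma_\eta$ by $\Gamma_\eta^{(1)}$ and $\Gamma_\eta^{(2)}$. For $\eta>0$ take $\omega_1,\omega_2$ from Theorem \ref{BMS}, and let $\Omega_j$ be the Schur complement of $\omega_j$ onto the $j$th diagonal block. Since $\Im\omega_j\ge\Im c_\eta$, we have
\begin{equation}\label{imO}
\Im\Omega_1\ge\operatorname{diag}(\varepsilon,\eta),\qquad\Im\Omega_2\ge\operatorname{diag}(\eta,\varepsilon).
\end{equation}
Set $\Sigma_j=h_{x_j}(\Omega_j)$. By block inversion, $(\omega_j-X_j)^{-1}$ is an affine function of $R_{x_j}(\Omega_j)$ with constant matrix coefficients. Applying $E$ therefore has the effect of replacing $\hat x_j$ by $\Sigma_j$. Thus $\Gamma_\eta^{-1}=\omega_1-(\Sigma_1\oplus0)=\omega_2-(0\oplus\Sigma_2)$, and Theorem \ref{BMS} gives
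\begin{equation}\label{sys}
\Gamma_\eta^{-1}=c_\eta-(\Sigma_1\oplus\Sigma_2),\qquad\big(\Gamma^{(j)}_\eta\big)^{-1}=\Omega_j-\Sigma_j .
\end{equation}

Let $J=\operatorname{diag}(1,-1,1,-1)$. The map $Y\mapsto-JY^*J$ commutes with $E$ and with inversion, and it fixes $c_\eta$, $X_1$ and $X_2$. By \eqref{sys}, the matrices $\Sigma_j$ and $\Omega_j$ therefore have the form $[\mu;\rho,\rho']$. Hence there are $a_j\in\HH$ and $\Theta_j=\operatorname{diag}(\theta_j,\theta_j^{-1})$, with $\theta_j>0$, such that
\begin{equation}\label{gauge}
\Omega_j=\Theta_ja_j\Theta_j,\qquad\Sigma_j=\Theta_jh_{x_j}(a_j)\Theta_j .
\end{equation}
The second equality follows from the first because $\Theta_j\hat x_j\Theta_j=\hat x_j$. Note that $\theta_j^4$ is the ratio of the second diagonal entry of $\Gamma_\eta^{(j)}$ to the first.

\emph{Step 2: the limit $\eta\to0$.} The Schur complement of $c_0-X_1-X_2$ onto the indices $\{1,4\}$ is $a-\widehat{x_1x_2}$. So $c_0-X_1-X_2$ has a bounded inverse, $\Gamma_\eta\to\Gamma_0$, and the $\{1,4\}$ block of $\Gamma_0$ is $G_{x_1x_2}(a)$.

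Given $v\in\CC^4$, put $u=(c_0-X_1-X_2)^{-1}v\in\mathcal A^4$. Then
\[
\Im\langle\Gamma_0v,v\rangle=-\varepsilon\big(\|u_1\|_2^2+\|u_4\|_2^2\big).
\]
If this vanishes, the equations for $u$ give
\[
u=(0,v_3,v_2,0)=\Gamma_0v,\qquad v_1=-x_1v_3,\qquad v_4=-x_2^*v_2 .
\]
It follows that $\Gamma_0$ is invertible. Since $x_1,x_2\neq0$, it also follows that $\Im\Gamma_0^{(j)}$ is negative definite for $j=1,2$. Consequently $\Sigma_j$ and $\Omega_j$ converge as $\eta\to0$, and $\theta_j$ has a positive limit. By \eqref{imO}, the limit of $a_j$ lies in $\HH$. Thus \eqref{sys} and \eqref{gauge} hold with $\eta=0$, which we assume from now on.

\emph{Step 3: diagonalization.} Write $\Sigma_j=[m_j;-\rho_j,-\rho_j']$ with $\rho_j,\rho_j'\ge0$. The blocks $\{1,4\}$, $\{1,2\}$ and $\{3,4\}$ of $\Gamma_0$ are invertible. Hence so are the complementary blocks of $\Gamma_0^{-1}$, and the three Schur complement formulas read
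\begin{align*}
h_{x_1x_2}(a)&=[0;-\rho_1,-\rho_2']+\frac{[m_1m_2;\,-|m_1|^2\rho_2,\,-|m_2|^2\rho_1']}{1+\rho_1'\rho_2},\\
\Omega_1&=[0;\varepsilon,0]+\frac{[\lambda\bar m_2;\,|\lambda|^2\rho_2,\,\varepsilon+\rho_2']}{|m_2|^2+\rho_2(\varepsilon+\rho_2')},\\
\Omega_2&=[0;0,\varepsilon]+\frac{[\lambda\bar m_1;\,\varepsilon+\rho_1,\,|\lambda|^2\rho_1']}{|m_1|^2+\rho_1'(\varepsilon+\rho_1)}.
\end{align*}
Consider the semigroup of block matrices $Y\oplus t$, where $Y$ is a $2\times2$ matrix with nonnegative entries, $t\in\CC$, and $\det Y=|t|^2$. Let $\doteq$ denote equality up to a positive factor. Define
\begin{align*}
N([m;-\rho,-\rho'])&=\begin{pmatrix}|m|^2+\rho\rho'&\rho\\ \rho'&1\end{pmatrix}\oplus m,\\
B([\mu;\rho,\rho'])&=\begin{pmatrix}1&\rho\\ \rho'&|\mu|^2+\rho\rho'\end{pmatrix}\oplus\bar\mu .
\end{align*}
With $N_j=N(\Sigma_j)$ and $B_0=B(a)$, the three formulas become
\begin{equation}\label{transfer}
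N(h_{x_1x_2}(a))\doteq N_1N_2,\qquad B(\Omega_1)\doteq N_2B_0,\qquad B(\Omega_2)\doteq B_0N_1 .
\end{equation}
By \eqref{gauge}, $(N_j)_{12}B(\Omega_j)_{21}=(N_j)_{21}B(\Omega_j)_{12}$. This says that $N_jB(\Omega_j)$ and $B(\Omega_j)N_j$ have the same diagonal. Hence the matrices
\[
W_0=N_1N_2B_0,\qquad W_1=N_2B_0N_1,\qquad W_2=B_0N_1N_2
\]
all have the same diagonal. Their $2\times2$ blocks have the same determinant. These blocks also have positive entries, because the block of $B_0$ does and the block of $N_j$ has a positive diagonal. It follows that $W_l=D_lWD_l^{-1}$ for one symmetric matrix $W$, where $D_l=\operatorname{diag}(d_l,d_l^{-1},1)$ and $d_l>0$.

The relations $W_0N_1=N_1W_1$, $W_1N_2=N_2W_2$ and $W_2B_0=B_0W_0$ show that $D_0^{-1}N_1D_1$, $D_1^{-1}N_2D_2$ and $D_2^{-1}B_0D_0$ commute with $W$. The $2\times2$ block of $W$ has distinct eigenvalues and a positive unit eigenvector, which we call $(\sqrt q,\sqrt p)$. A nonzero element of the semigroup commuting with $W$ is therefore a positive multiple of
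\[
K(t)=\begin{pmatrix}q+p|t|^2&\sqrt{pq}\,(1-|t|^2)\\ \sqrt{pq}\,(1-|t|^2)&p+q|t|^2\end{pmatrix}\oplus t
\]
for some $t\in\overline\DD$. Moreover $K(t)K(t')=K(tt')$. We may thus define $\zeta_1,\zeta_2,z$ by
\[
N_1\doteq D_0K(\zeta_1)D_1^{-1},\qquad N_2\doteq D_1K(\zeta_2)D_2^{-1},\qquad B_0\doteq D_2K(\bar z)D_0^{-1}.
\]
For $h\in\RR^3$, $a'\in\HH$ and $\Theta=\operatorname{diag}(\theta,\theta^{-1})$, a comparison of entries shows that
\begin{align*}
N(\Theta h\Theta)\doteq D_lK(t)D_{l'}^{-1}&\quad\text{implies}\quad h=(d_l/d_{l'})\,\Pi_p(1/\bar t\,),\\
B(\Theta a'\Theta)\doteq D_{l'}K(\bar t\,)D_l^{-1}&\quad\text{implies}\quad a'=(d_l/d_{l'})\,\Pi_p(t).
\end{align*}
In view of \eqref{transfer}, the coordinates of $(x_1,a_1)$, $(x_2,a_2)$ and $(x_1x_2,a)$ are respectively
\[
(d_0/d_1,\,p,\,z\bar\zeta_2,\,\zeta_1),\qquad(d_1/d_2,\,p,\,z\bar\zeta_1,\,\zeta_2),\qquad(d_0/d_2,\,p,\,z,\,\zeta_1\zeta_2).
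\]
This proves the bounded case.

\emph{Step 4: unbounded factors.} Apply the result to $x_1^{(M)}$ and $x_2^{(M)}$, and let $M\to\infty$. The coordinates of the product converge to those of $(x_1x_2,a)$. Since $|z_j|\le|z|$, the points $\Pi_p(z_j)$ stay in a compact subset of $\HH$. If $r_j\to\infty$ along a subsequence, then $x_j^{(M)}/r_j\to0$ in measure, and by \eqref{scale}
\[
\Pi_p(1/\bar\zeta_j)=h_{x_j^{(M)}/r_j}(\Pi_p(z_j))\to0 .
\]
This contradicts \eqref{dist}. So $r_1$ and $r_2$ are bounded. They are also bounded away from $0$, because $r_1r_2$ has a positive limit. We finish by passing to a convergent subsequence and using Lemma \ref{cont}.
\end{proof}

\begin{cor}\label{type}
An operator $x$ is of Haar type if and only if $m_x\equiv0$. The hermitized distribution of such an operator is determined by $\mu_{|x|}$.
\end{cor}

\begin{proof}
For a Haar unitary $u$, \eqref{unitary} gives $\zeta\equiv0$. Theorem \ref{mult} then gives $m_{ux}\equiv0$ for every $x$ which is $*$-free from $u$, the case $x=0$ being trivial. Since $|ux|=|x|$, it remains to show that $\mu_{|x|}$ determines $L_x$ when $m_x\equiv0$.

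In that case $\nabla L_x=(\lambda,y)/(|\lambda|^2+y^2)$, where $y=\varepsilon(1+s_x)$. The horizontal gradient is radial, so $L_x=f(t,\varepsilon)$ with $t=|\lambda|^2$, and
\[
2\,\partial_tf=4t(\partial_tf)^2+(\partial_\varepsilon f)^2 .
\]
This equation determines the Taylor coefficients of $f$ at $t=0$ recursively from $f(0,\cdot)$, which depends only on $\mu_{|x|}$. As $L_x$ is real analytic, it is determined on all of $\HH$.
\end{proof}

\section{Products of Arbitrary Operators}

For the rest of the paper, fix an infinitesimal array and its products $P_n$, and use the notation \eqref{center} and \eqref{gn}. The index $n$ is assumed large, and all estimates are uniform in $k$. Put
\[
h_{nk}=h_{x_{nk}},\qquad v_{nk}=s_{x_{nk}}(\bi),\qquad V_n=\sum_{k=1}^{k_n}v_{nk},\qquad H_n=\sum_{k=1}^{k_n}\big(h_{nk}-\hat b_{nk}\big).
\]
On $\HH$ we write $H_n=(U_n,-T_n)$. By \eqref{G},
\begin{equation}\label{ati}
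h_{nk}(\bi)=\big((1+v_{nk})b_{nk},\,-v_{nk}\big).
\end{equation}
Infinitesimality gives $h_{nk}(\bi)\to\hat1$, so $v_{nk}\to0$ and $b_{nk}\to1$. For $a,a'$ in a compact subset of $\HH$, Lemma \ref{pick} yields
\begin{equation}\label{basic}
\begin{gathered}
h_{nk}(a)-\hat b_{nk}=O(v_{nk}),\qquad h_{nk}(a)-h_{nk}(a')=O(v_{nk}|a-a'|),\\
T_n(a)\asymp V_n .
\end{gathered}
\end{equation}
If $V_n$ is bounded, the same lemma shows that $\{H_n\}$ is a normal family on $\{\Im c>0\}$. Every cluster point $H=(U,-T)$ is then real analytic on $\HH$, and $U(\bi)=T(\bi)$ by \eqref{ati}.

\begin{lem}\label{gH}
We have
\[
V_n\asymp-g_n(1,1)=\sum_{k=1}^{k_n}\tau\left[\frac{|x_{nk}^\circ-1|^2}{1+|x_{nk}^\circ-1|^2}\right].
\]
The sequence $g_n$ converges pointwise on $\HH$ if and only if $H_n$ does. In that case $H_n$ converges locally uniformly, and the two limits determine each other.
\end{lem}

\begin{proof}
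By \eqref{scale} and \eqref{basic}, $h_{x^\circ_{nk}}(a)=\hat1+h_{nk}(a)-\hat b_{nk}+o(v_{nk})$. Hence, locally uniformly,
\begin{equation}\label{lin}
\sum_{k=1}^{k_n}\big[G_{x_{nk}^\circ}(a)-(a-\hat1)^{-1}\big]=(a-\hat1)^{-1}H_n(a)(a-\hat1)^{-1}+o(V_n).
\end{equation}
The last coordinate of the left side is $-\varepsilon g_n(a)$. At $a=(1,1)$ we have $a-\hat1=iI$, so $-g_n(1,1)=T_n(1,1)+o(V_n)$. This proves the first assertion.

Either kind of convergence now forces $V_n$ to be bounded. If $H_n$ converges, it does so locally uniformly by normality, and \eqref{lin} shows that $g_n$ converges. Conversely, suppose that $g_n\to g$. Let $H$ be a cluster point of $H_n$, and put $\Psi(a)=(a-\hat1)^{-1}H(a)(a-\hat1)^{-1}$. By \eqref{lin}, $\Psi^*$ is a gradient field with last coordinate $\varepsilon g$. By \eqref{lip} and \eqref{harnack}, $H(\lambda,\varepsilon)=O(\varepsilon)$ as $\varepsilon\to\infty$, so $\Psi(\lambda,\varepsilon)\to0$. Now (G) shows that $g$ determines $H$.
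\end{proof}

\begin{lem}\label{asym}
Let $(r_n,p_n,z_n,\zeta_n)$ be the coordinates of $(P_n,a_n)$ for some $a_n\in\HH$. Assume that $(z_n,p_n)$ stays in a compact subset of $\DD\times(0,1)$, and put $\omega_n=\Pi_{p_n}(z_n\bar\zeta_n)$. Then
\begin{align*}
r_n&=|\beta_n|\exp\Big(\Re U_n(\omega_n)+\frac{p_n-q_n}{2\sqrt{p_nq_n}}\,T_n(\omega_n)+o(V_n)\Big),\\
\zeta_n&=\frac{\beta_n}{|\beta_n|}\exp\Big(i\Im U_n(\omega_n)-\frac{T_n(\omega_n)}{2\sqrt{p_nq_n}}+o(V_n)\Big).
\end{align*}
\end{lem}

\begin{proof}
By \eqref{scale} we may take $\alpha_n=1$. Theorem \ref{mult} provides points $a_{nk}$ and coordinates $(r_{nk},p_n,z_{nk},\zeta_{nk})$ with $|z_{nk}|\le|z_n|$. The points $\Pi_{p_n}(z_{nk})$ thus lie in a compact subset of $\HH$, and
\begin{equation}\label{onsphere}
h_{x_{nk}/r_{nk}}(\Pi_{p_n}(z_{nk}))=\Pi_{p_n}(1/\bar\zeta_{nk}).
\end{equation}

We claim that $r_{nk}\to1$ and $\zeta_{nk}\to1$ uniformly in $k$. Choose any $k=k(n)$, and pass to a subsequence along which $p_n$ converges and $r_{nk}\to\rho\in[0,\infty]$. If $\rho=0$, then $G_{x_{nk}/r_{nk}}\to0$ locally uniformly by \eqref{G}. This is impossible, since the right side of \eqref{onsphere} is bounded. So $x_{nk}/r_{nk}\to1/\rho$ in measure, and both sides of \eqref{onsphere} tend to $(1/\rho,0)$. The limiting sphere meets the horizontal plane in $\TT\times\{0\}$. Hence $\rho=1$ and $\zeta_{nk}\to1$, as claimed.

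Since $z_{nk}\bar\zeta_{nk}=z_n\bar\zeta_n$, we get $|a_{nk}-\omega_n|\to0$. By \eqref{basic},
\[
(m,-\delta):=h_{nk}(a_{nk})=h_{nk}(\omega_n)+o(v_{nk}),
\]
and both $m-b_{nk}$ and $\delta$ are $O(v_{nk})$. Write $|\zeta_{nk}|=e^{-l}$. Then \eqref{coord} says that
\[
\zeta_{nk}=\frac m{|m|}e^{-l},\qquad\delta=2\sqrt{p_nq_n}\,|m|\sinh l,\qquad r_{nk}=|m|\,(p_ne^l+q_ne^{-l}).
\]
Consequently
\begin{gather*}
m=b_{nk}\exp\big(m-b_{nk}+o(v_{nk})\big),\qquad l=\frac{\delta}{2\sqrt{p_nq_n}}+o(v_{nk}),\\
r_{nk}=|m|\exp\big((p_n-q_n)l+o(v_{nk})\big).
\end{gather*}
Multiplying over $k$ gives the two formulas.
\end{proof}

\begin{lem}\label{dich}
Suppose that $P_n\Rightarrow P\ne0$. If $P$ is of Haar type, then $V_n\to\infty$, and otherwise $V_n$ is bounded. If $P$ is not a scalar, then $\liminf V_n>0$.
\end{lem}

\begin{proof}
Fix $a\in\HH$. The coordinates of $(P_n,a)$ converge to the coordinates $(r,p,z,\zeta)$ of $(P,a)$. Lemma \ref{asym} and \eqref{basic} give $-\log|\zeta_n|\asymp V_n$. By Corollary \ref{type}, $P$ is of Haar type exactly when $\zeta=0$ for every $a$. By Lemma \ref{pick}, $|\zeta|<1$ when $P$ is not a scalar.
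\end{proof}

\begin{thm}\label{main}
For an infinitesimal array of operators which are $*$-free within each row, and for nonzero constants $\alpha_n$, the following are equivalent.
\begin{enumerate}
\item The products $P_n=\alpha_nx_{n1}\cdots x_{nk_n}$ converge to an operator $P$ which is not of Haar type.
\item The functions $g_n$ converge pointwise on $\HH$ to a finite function $g$, and $\beta_n$ converges to a number $\beta\in\CC\setminus\{0\}$.
\end{enumerate}
The pair $(\beta,g)$ and the hermitized distribution of $P$ determine each other.
\end{thm}

\begin{proof}
By Lemma \ref{gH} we may work with $H_n$ in place of $g_n$. Suppose first that, along some subsequence,
\[
P_n\Rightarrow P\neq0,\qquad H_n\to H=(U,-T),\qquad\beta_n\to\beta\neq0 .
\]
For $\omega=\Pi_p(w)\in\HH$ define the real analytic functions
\begin{align*}
\mathcal R(\omega)&=|\beta|\exp\Big(\Re U(\omega)+\frac{p-q}{2\sqrt{pq}}\,T(\omega)\Big),\\
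\mathcal Z(\omega)&=\frac\beta{|\beta|}\exp\Big(i\Im U(\omega)-\frac{T(\omega)}{2\sqrt{pq}}\Big),\\
\Phi(\omega)&=\mathcal R(\omega)\,\Pi_p\big(w/\overline{\mathcal Z(\omega)}\big).
\end{align*}
They depend only on $(\beta,H)$. If $(r,p,z,\zeta)$ are the coordinates of $(P,a)$, put $\omega_P(a)=\Pi_p(z\bar\zeta)$. This is a real analytic map of $\HH$ into itself which depends only on $h_P$. Lemma \ref{asym} gives
\begin{equation}\label{limit}
r=\mathcal R(\omega_P(a)),\qquad\zeta=\mathcal Z(\omega_P(a)),\qquad\Phi(\omega_P(a))=a .
\end{equation}
In particular, the derivative of $\omega_P$ is everywhere invertible. So $\omega_P(\HH)$ is open, and $\Phi$ is a local diffeomorphism at each of its points.

Assume (1). Then $P\neq0$, because $0$ is of Haar type. By Lemma \ref{dich}, $V_n$ is bounded, so $\{H_n\}$ is a normal family. The first formula of Lemma \ref{asym} shows that $\beta_n$ stays in a compact subset of $\CC\setminus\{0\}$. Let $(\beta,H)$ be a cluster point of $(\beta_n,H_n)$. By \eqref{limit}, $h_P$ determines $\mathcal R$ and $\mathcal Z$ on an open set, and hence on $\HH$. Now $|\mathcal Z|$ determines $T$, after which $\mathcal R$ and $\mathcal Z$ determine $\beta e^U$. The relation $U(\bi)=T(\bi)$ determines $\beta$, and then $U$ is determined by continuity. The cluster point is therefore unique, and (2) holds.

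Assume (2). By \eqref{atom}, $\mu_{|P_n|}(\{0\})\to0$. Given $p\in(0,1)$, for large $n$ there is thus a unique $\varepsilon_n(p)>0$ with
\[
\tau\big[\varepsilon_n(p)^2(\varepsilon_n(p)^2+|P_n|^2)^{-1}\big]=p .
\]
By \eqref{axis}, Lemma \ref{asym} applies to $a_n=(0,\varepsilon_n(p))$, and it gives
\[
\varepsilon_n(p)\to\varepsilon(p):=\sqrt{p/q}\;\mathcal R(\Pi_p(0))\in(0,\infty).
\]
Since $\mu_{|P_n|}([\varepsilon_n(p),\infty))\le2q$, the measures $\mu_{|P_n|}$ are tight. By Lemma \ref{cont}, every subsequence of $P_n$ has a cluster point $P$.

Put $\varepsilon_*=\varepsilon(1/2)$. Every cluster point satisfies $\tau[\varepsilon_*^2(\varepsilon_*^2+|P|^2)^{-1}]=1/2$. Hence $P\ne0$ and $\omega_P(0,\varepsilon_*)=\Pi_{1/2}(0)=\bi$. By \eqref{limit}, $\omega_P$ coincides near $(0,\varepsilon_*)$ with the local inverse of $\Phi$ at $\bi$. By analyticity, $(\beta,H)$ determines $\omega_P$ everywhere. It then determines $h_P$ through \eqref{limit} and \eqref{coord}. All cluster points thus have the same hermitized distribution, and $P_n\Rightarrow P$. Finally, $P$ is not of Haar type because $\mathcal Z$ does not vanish.

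The two uniqueness arguments used only \eqref{limit} and the normalizations at $\bi$. They therefore also prove the last assertion.
\end{proof}

Condition (2) places no restriction on the size or shape of rare jumps. For example, let $k_n=n$ and $\alpha_n=1$. Let each $x_{nk}$ be distributed as the direct sum of a fixed operator $y$, with weight $1/n$, and the identity, with weight $1-1/n$. Then $b_{nk}=1+c/n+O(n^{-2})$ for some constant $c$, and (2) holds whatever $y$ is.

We turn to the remaining limits. The relation $P_n\Rightarrow0$ simply means that $\mu_{|P_n|}\to\delta_0$, so only nonzero operators of Haar type need discussion.

\begin{thm}\label{haar}
For an array and constants as in Theorem \ref{main}, the following are equivalent.
\begin{enumerate}
\item The products $P_n$ converge to a nonzero operator of Haar type.
\item The measures $\mu_{|x_{n1}|^2}\boxtimes\cdots\boxtimes\mu_{|x_{nk_n}|^2}\boxtimes\delta_{|\alpha_n|^2}$ converge weakly to a probability measure on $[0,\infty)$ other than $\delta_0$, and
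\[
\sum_{k=1}^{k_n}\tau\left[\frac{|x_{nk}^\circ-1|^2}{1+|x_{nk}^\circ-1|^2}\right]\to\infty .
\]
\end{enumerate}
\end{thm}

\begin{proof}
The convolution in (2) is $\mu_{|P_n|^2}$. So (1) implies (2) by Lemmas \ref{gH} and \ref{dich}. If (2) holds, every subsequence of $P_n$ has a cluster point by Lemma \ref{cont}. All cluster points $P$ are nonzero and have the same $\mu_{|P|}$. They are of Haar type by Lemma \ref{dich}, so by Corollary \ref{type} they have the same hermitized distribution.
\end{proof}

\section{Products of Normal Operators}

In this section $x_{nk}$ is normal, with distribution $\nu_{nk}$ on $\CC$. We use the logarithmic centering of \cite{BW}. Fix $\kappa\in(0,\pi)$, let $\mathcal N=\{e^\xi:|\xi|<\kappa\}$, and define
\[
c_{nk}=\exp\int_{\mathcal N}\log t\,d\nu_{nk}(t),\qquad d\tilde\nu_{nk}(t)=d\nu_{nk}(c_{nk}t),\qquad\Lambda_n=\sum_{k=1}^{k_n}\tilde\nu_{nk}.
\]
We also need two continuous functions on $\Sph$:
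\[
\chi(t)=\frac{|t-1|^2}{1+|t|^2},\qquad\ell(t)=\frac{(t-1)(\bar t+1)}{1+|t|^2}.
\]

\begin{thm}\label{normal}
For an infinitesimal array of normal operators, $P_n$ converges to an operator not of Haar type if and only if the following three conditions hold.
\begin{enumerate}
\item The measures $d\sigma_n=\chi\,d\Lambda_n$ converge weakly to a finite measure on $\Sph$.
\item The numbers $\int\ell^2\,d\Lambda_n$ converge in $\CC$.
\item The numbers $\gamma_n=\alpha_n\big(\prod_kc_{nk}\big)\exp\int\ell\,d\Lambda_n$ converge in $\CC\setminus\{0\}$.
\end{enumerate}
\end{thm}

\begin{proof}
Omit the indices $n,k$ for the moment, and put $u=\int\chi\,d\tilde\nu$. Then $u\to0$ and $c\to1$. We have
\begin{gather*}
\int_{\mathcal N}(\log t-\log c)\,d\nu(t)=\nu(\CC\setminus\mathcal N)\log c=O(u),\\
\ell(t/c)-1_{\mathcal N}(t)(\log t-\log c)=O(\chi(t/c)).
\end{gather*}
Hence $\int\ell\,d\tilde\nu=O(u)$.

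For fixed $a=(\lambda,\varepsilon)\in\HH$, consider the continuous function on $\Sph$ given by
\begin{align*}
f_a(t)&=(a-\hat1)\big[(a-\hat t\,)^{-1}-(a-\hat1)^{-1}\big](a-\hat1)\\
&=\left(t-1+\frac{(t-1)^2(\bar\lambda-\bar t\,)}{|\lambda-t|^2+\varepsilon^2},\ -\frac{\varepsilon|t-1|^2}{|\lambda-t|^2+\varepsilon^2}\right).
\end{align*}
Expansion at $t=1$ shows that $f_a=(\ell+\vartheta_a\ell^2+\phi_a\chi,\,-\psi_a\chi)$, where $\phi_a$ is continuous on $\Sph$ and
\[
\vartheta_a=\frac12+\frac{\bar\lambda-1}{|a-\hat1|^2},\qquad\psi_a(t)=\frac{\varepsilon(1+|t|^2)}{|\lambda-t|^2+\varepsilon^2}.
\]
Thus $\int f_a\,d\tilde\nu=O(u)$, and inversion of $G_{x/c}(a)$ gives $h_{x/c}(a)=\hat1+\int f_a\,d\tilde\nu+O(u^2)$. Since $f_{\bi}=(\ell,-\chi)$, we have $s_{x/c}(\bi)=O(u)$. Lemma \ref{pick} and \eqref{scale} now yield
\[
h_x(a)=\hat c+\int f_a\,d\tilde\nu+o(u).
\]
By \eqref{ati}, $v=u+o(u)$ and $b=c+\int\ell\,d\tilde\nu-u+o(u)$. Summing over $k$, we obtain
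\begin{equation}\label{Vsigma}
V_n=(1+o(1))\,\sigma_n(\Sph),\qquad\beta_n=\gamma_n\exp\big(-\sigma_n(\Sph)+o(V_n)\big),
\end{equation}
and
\begin{align*}
T_n(a)&=\int\psi_a\,d\sigma_n+o(V_n),\\
U_n(a)&=\vartheta_a\int\ell^2\,d\Lambda_n+\int(1+\phi_a)\,d\sigma_n+o(V_n).
\end{align*}
So (1)--(3) imply that $H_n$ converges and that $\beta_n$ has a nonzero limit.

Conversely, assume that $H_n$ converges and that $\beta_n$ has a nonzero limit. Then the measures $\sigma_n$ are bounded, and $\int\psi_a\,d\sigma_n$ converges for every $a$. The integrals of the $\psi_a$ determine a finite measure on $\Sph$. Indeed, $\psi_{\bi}=1$, and for $\varphi\in C_c(\CC)$,
\[
\frac1{2\pi\varepsilon\log(1/\varepsilon)}\int_\CC\psi_{(\lambda,\varepsilon)}(t)\varphi(\lambda)\,d^2\lambda\longrightarrow(1+|t|^2)\varphi(t)
\]
boundedly on $\Sph$ as $\varepsilon\to0$, with limit $0$ at infinity. This proves (1). Condition (2) follows from the formula for $U_n(1,1)$, and (3) from \eqref{Vsigma}. Lemma \ref{gH} and Theorem \ref{main} complete the proof.
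\end{proof}

On $\TT$ we have $\chi=1-\Re t$, $\ell=i\Im t$ and $\ell^2=-(1+\Re t)\chi$, so (2) follows from (1). For unitaries, $\Rightarrow$ is weak convergence of distributions, and Haar type means Haar distribution. In view of \eqref{Vsigma}, Theorems \ref{normal} and \ref{haar} then reduce to Theorems 4.3 and 4.4 of \cite{BW}. On the half-line we obtain a stronger conclusion than in \cite{BW} under the same conditions.

\begin{cor}
Let the array consist of positive operators with trivial kernels, and let $\alpha_n>0$. If $\mu_{x_{n1}^2}\boxtimes\cdots\boxtimes\mu_{x_{nk_n}^2}\boxtimes\delta_{\alpha_n^2}$ converges weakly to a probability measure on $(0,\infty)$, then $P_n$ converges to an operator not of Haar type.
\end{cor}

\begin{proof}
The limit is $\boxtimes$-infinitely divisible by \cite{BB}, so \cite[Theorem 3.3]{BW} applies. Take the truncation parameter there to be $2\kappa$, and substitute $t^{-2}$ for $t$. That theorem then says that $\chi(t^2)\,d\Lambda_n(t)$ converges weakly on $[0,\infty]$, and that
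\[
2\log\Big(\alpha_n\prod_kc_{nk}\Big)+\int\ell(t^2)\,d\Lambda_n(t)
\]
converges. The three functions $\chi(t)$, $\ell(t)^2$ and $2\ell(t)-\ell(t^2)$, divided by $\chi(t^2)$, extend continuously to $[0,\infty]$. Conditions (1)--(3) of Theorem \ref{normal} follow.
\end{proof}

\section{Brown Measures}

We return to general arrays. To pass to Brown measures we must bound $G_{P_n}(\lambda,\varepsilon)$ uniformly as $\varepsilon\to0$. Let $w_n(a)$ be the value of $w$ for the pair $(P_n,a)$. By \eqref{Gw}, it suffices to keep $w_n$ away from $1$. The next lemma shows that this can fail near at most one point.

\begin{lem}\label{onepoint}
Assume that $\liminf V_n>0$. If $w_n(\lambda_n,\varepsilon_n)\to1$ and $w_n(\lambda_n',\varepsilon_n')\to1$, then $\lambda_n/\lambda_n'\to1$.
\end{lem}

\begin{proof}
By \eqref{scale} we may take $\alpha_n=1$. We suppress the index $n$. Apply Theorem \ref{mult} at $(\lambda_n,\varepsilon_n)$, and write
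\[
h_k=h_{nk}(a_k),\qquad s_k=s_{x_{nk}}(a_k),\qquad y_k=r_k\zeta_k/|\zeta_k|\in\CC .
\]
Define $t_k\ge0$ by $|\zeta_k|=|w|^{t_k}$. Then $|z_k|=|w|^{1-t_k}$, and $\sum_kt_k<1$ because $|\zeta|>|w|$. Since $w\to1$, formulas \eqref{dist}--\eqref{Gw} give
\begin{gather*}
s_k=\frac{1-|\zeta_k|^2}{1-|z_k|^2}\cdot\frac{q+p|z_k|^2}{p+q|\zeta_k|^2}=(1+o(1))\frac{t_k}{1-t_k},\\
|a_k-h_k|=o(r_k),\qquad|h_k-\hat y_k|=\frac{r_k(1-|\zeta_k|)}{\sqrt{p+q|\zeta_k|^2}}=o(t_kr_k).
\end{gather*}
These estimates are uniform in $k$ and in $p\in(0,1)$.

Fix $\theta<1$ and consider the indices with $t_k\le\theta$. For these, $s_k$ is bounded, and \eqref{lip} gives
\[
|h_k-h_{nk}(\bi)|\le\sqrt{s_kv_{nk}}\,|a_k-\bi|=o(1+r_k).
\]
Since $r_k=|y_k|$, this means $|y_k-1|=o(1+|y_k|)$. Hence $y_k\to1$ and $a_k\to\hat1$, uniformly over these indices.

We claim that $\limsup_n\max_kt_k<1$. Otherwise, along a subsequence, $t_j\to1$ for some $j=j(n)$. Then $\sum_{k\ne j}s_k\to0$, and $a_k\to\hat1$ uniformly for $k\neq j$. By \eqref{harnack}, $v_{nk}\le9s_k$ for $k\ne j$. Thus $V_n\le v_{nj}+9\sum_{k\neq j}s_k\to0$, contrary to the hypothesis.

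It follows that $y_k\to1$, $a_k\to\hat1$ and $s_k=O(t_k)$ uniformly over all $k$. The same holds for the primed quantities attached to $(\lambda_n',\varepsilon_n')$. By \eqref{lip},
\[
|y_k-y_k'|\le\sqrt{s_ks_k'}\,|a_k-a_k'|+o(t_k+t_k')=o(t_k+t_k').
\]
Hence $\sum_k|y_k-y_k'|\to0$, and so $\prod_ky_k/\prod_ky_k'\to1$. Finally, $\prod_ky_k=r\zeta/|\zeta|$, which gives
\[
\frac{\lambda_n}{\prod_ky_k}=\frac{w}{|\zeta|\,(q+p|z|^2)}\to1 .
\]
The same is true of $\lambda_n'/\prod_ky_k'$, and the lemma follows.
\end{proof}

\begin{thm}\label{brown}
Suppose that the operators of the infinitesimal array are log-integrable, and that $P_n\Rightarrow P$, where $P$ is not a scalar. Then the Brown measures of $P_n$ converge weakly to the probability measure
\[
\frac1{2\pi}\nabla^2L_P(\,\cdot\,,0+).
\]
If $P$ is log-integrable, this is the Brown measure of $P$.
\end{thm}

\begin{proof}
It suffices to prove that every subsequence has a further subsequence along which the conclusion holds. Put
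\[
M(\lambda)=\limsup_{n\to\infty}\ \sup_{\varepsilon>0}\ |\lambda|\,|G_{P_n}(\lambda,\varepsilon)| .
\]
We first arrange that $M$ is finite outside a set of at most two points, and bounded near infinity. By \eqref{Gw}, this is automatic if $\inf_a|1-w_n(a)|$ stays away from $0$. Otherwise, pass to a subsequence with $w_n(\lambda_n,\varepsilon_n)\to1$ and $\lambda_n\to\lambda_*\in\Sph$. Lemmas \ref{dich} and \ref{onepoint} show that, for every $\rho>0$,
\[
\liminf_{n\to\infty}\ \inf\big\{|1-w_n(\lambda,\varepsilon)|:\ |\lambda/\lambda_n-1|\ge\rho,\ \varepsilon>0\big\}>0 .
\]
Each $\lambda\notin\{0,\lambda_*\}$ satisfies $|\lambda/\lambda_n-1|\ge\rho$ for some $\rho>0$ and all large $n$. One can take $\rho=1/2$ when $|\lambda|$ is large. So $M$ has the required properties.

Let $u_n=L_{P_n}(\cdot,0+)$ and $u=L_P(\cdot,0+)$. By \eqref{L}, $u_n$ is subharmonic and $\nabla^2u_n/2\pi$ is the Brown measure of $P_n$. Since $0\le\partial_\varepsilon L_x\le|G_x|$, for $\lambda\ne0$ we have
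\begin{align*}
\limsup_{n\to\infty}|L_{P_n}(\lambda,\varepsilon)-u_n(\lambda)|&\le\varepsilon M(\lambda)/|\lambda|,\\
|L_P(\lambda,\varepsilon)-u(\lambda)|&\le\varepsilon M(\lambda)/|\lambda| .
\end{align*}
By Lemma \ref{cont}, $L_{P_n}\to L_P$ locally uniformly on $\HH$. Hence $u_n(\lambda)\to u(\lambda)>-\infty$ outside at most two points. Also, the functions $u_n\le L_{P_n}(\cdot,1)$ are locally uniformly bounded above. A sequence of subharmonic functions with such a bound either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function \cite[Theorem 4.1.9]{Ho}. It follows that $u_n\to u$ in $L^1_{\rm loc}$. The Brown measures therefore converge vaguely to $\nabla^2u/2\pi$, which has mass at most $1$.

It remains to see that no mass escapes. We have $|\nabla L_P|\le1/\varepsilon$, and $\varepsilon\,\partial_\varepsilon L_P(0,\varepsilon)\to1$ as $\varepsilon\to\infty$ by \eqref{G}. Thus, as $\lambda\to\infty$,
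\[
u(\lambda)\ge L_P(\lambda,|\lambda|)-M(\lambda)\ge L_P(0,|\lambda|)-1-M(\lambda)=(1+o(1))\log|\lambda| .
\]
By Jensen's formula the mass of $\nabla^2u/2\pi$ is at least $1$, so the convergence is weak. The last assertion follows from \eqref{L}.
\end{proof}

Scalar limits have to be excluded. Take $k_n=\alpha_n=1$ and $x_{n1}=1+C_n$, where $C_n\in M_n(\CC)$ is the cyclic shift with weights $1/n,\dots,1/n,n^{n-1}$. Then $P_n\Rightarrow1$. However, the eigenvalues of $C_n$ are the $n$th roots of unity, so the Brown measures of $P_n$ tend to the uniform distribution on the circle $|\lambda-1|=1$.

\end{document}
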